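# IMED-Tour: The Burnetas–Katehakis rate in ergodic non-Markov environments with a state-based bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward reinforcement learning with finitely many states and actions when the law of the next reward and state may depend on the whole past. We assume that rewards are light-tailed and bounded above, and that every stationary policy visits all states at a uniform rate (ergodicity). We also assume that the optimal bias and the optimal actions depend only on the current state, the other actions having a uniform gap. We introduce `IMED-Tour`, a parameter-free index policy, and prove that its regret is at most $(C+o(1))\log T$. Here $C$ is the supremum of the Burnetas–Katehakis constants of the Markov decision processes (MDPs) whose laws are mixtures of those of the environment. For ergodic MDPs in which the reward may depend on the next state, this is the exact lower bound. In general, no consistent learner has a smaller constant on all environments built from the same laws. The bound tolerates a small error in the assumption on the bias, and its additive term is polynomial for rewards in $[0,1]$ under a drift condition. In contrast, ergodicity cannot be removed from the guarantee for `IMED-RL`: on every communicating non-ergodic kernel with at least two actions per state, some rewards give it regret $T^{1-o(1)}$.

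**Keywords:** reinforcement learning, average reward, non-Markov environment, state aggregation, regret lower bound

## 1. Introduction

A learner acts along one trajectory, without resets. At time $t$ it sees a state $s_t$ in a finite set $\mathcal S$ and picks an action $a_t$ in a finite set $\mathcal A_{s_t}$. It then receives an *outcome* $y_t=(r_t,s_{t+1})$, made of a reward and a new state. Let $\mathcal X$ be the set of state-action pairs, and put $x_t=(s_t,a_t)$, $S=|\mathcal S|$ and $X=|\mathcal X|$. For each pair $x$ the learner knows a Borel set $\mathcal Y_x\subseteq(-\infty,1]\times\mathcal S$ that contains its outcomes. This covers both known and unknown transition supports.

Pesquerel and Maillard (2022) showed that an ergodic MDP can be learned optimally by running the bandit index of Honda and Takemura (2015) in each state. Their algorithm, `IMED-RL`, rests on two structural assumptions, ergodicity and the Markov property. Their experiments led them to suggest that ergodicity might be relaxed. We show that for their algorithm it cannot. On the other hand, a simpler index policy keeps the optimal constant when the Markov property is replaced by a condition on one conditional mean.

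**Environment.** An environment $\mathbf E$ specifies the law $P_t$ of $y_t$ as an arbitrary measurable function of the history $(s_1,a_1,r_1,\dots,s_t)$ and of $a_t$. The *envelope* $\mathcal U_x$ is the convex hull of all the laws that it may use at the pair $x$. An MDP is an environment whose envelopes are singletons. We write $Pf=\int f\,dP$, and we view a function of the state as a function of the outcome $(r,s')$ through $s'$.

**Assumption 1 (Light tails).** *There are $\lambda_0>0$ and $V<\infty$ such that $Pe^{-\lambda_0 r}\le V$ for all $x$ and all $P\in\mathcal U_x$.*

**Assumption 2 (Ergodicity).** *There is an integer $L$ such that, after any history and under any deterministic stationary policy, all states appear among the next $L$ states with probability at least $3/4$.*

For an MDP, Assumption 2 says that every such policy is irreducible.

**Bias.** Given $g\in\mathbb R$ and $b:\mathcal S\to\mathbb R$, the *residual* of $x=(s,a)$ is
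$$Z_x(r,s')=r+b(s')-b(s)-g .$$

**Assumption 3 (State-based bias).** *There are $g$, $b$, a gap $\Delta\in(0,1]$, a distortion $\varepsilon\ge0$, and a set $\mathcal O\subseteq\mathcal X$ with at least one pair in each state, such that for all $P\in\mathcal U_x$,*
$$|PZ_x|\le\varepsilon\quad\text{if }x\in\mathcal O,\qquad\qquad \Delta_x(P):=-PZ_x\ge\Delta\quad\text{if }x\notin\mathcal O .$$

We call $\mathcal X,(\mathcal Y_x),\lambda_0,V,L,g,b,\Delta$ the *parameters* of $\mathbf E$. The learner knows only the first two.

**Definition 1 (Regret).** $\ \mathcal R(T)=\mathbb E\sum_{t\le T}\Delta_{x_t}(P_t)\,\mathbb 1\{x_t\notin\mathcal O\}$.

Write $\mathrm{sp}(b)=\max b-\min b$. If $\varepsilon=0$, summing residuals shows that every learner earns $Tg-\mathcal R(T)$ in expectation, up to $\mathrm{sp}(b)$. So $\mathcal R(T)$ is then, up to a constant, the regret against the best history-dependent strategy. If $\varepsilon>0$, it measures only the cost of the plays outside $\mathcal O$.

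**Examples.** Besides ergodic MDPs, the following satisfy Assumptions 2 and 3.

* A finite ergodic MDP of any size, seen only through a map of its states on which the optimal action values depend. Here $\varepsilon=0$, and the observed process is in general not Markov.
* An adversary who chooses at each step any transition law with entries bounded away from zero, provided the mean reward offsets the change in $P_tb$. Here $\varepsilon=0$, and the empirical transitions need not converge.
* An ergodic MDP with bounded rewards whose laws are perturbed at every step by a small amount in total variation. Here $\varepsilon$ is small.

**Related work.** The optimal constant for ergodic MDPs is due to Burnetas and Katehakis (1997); see also Graves and Lai (1997) and Ok et al. (2018). Boone and Maillard (2025) found the constant for communicating MDPs, and Boone (2025) attained it. All of these works assume the Markov property. The analyses of Burnetas and Katehakis and of Pesquerel and Maillard follow a policy iteration on a *skeleton* of well-sampled pairs. That argument needs the biases of sub-optimal policies to be functions of the state, which may fail here.

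Our first example is the $Q^*$-irrelevant aggregation of Li et al. (2006), extended to histories by Hutter (2016). Majeed and Hutter (2018) proved convergence of Q-learning under this condition. Dong et al. (2022) proved regret $\tilde O(T^{4/5})$ at zero distortion, without ergodicity or a gap. With one state and $\varepsilon=0$, Assumption 3 is close to the stochastically constrained adversary of Wei and Luo (2018). Regret bounds of order $\sqrt T$ are known for episodic games with a hidden opponent (Liu et al., 2026). There are also reasons for caution. Asymptotically optimal bandit algorithms can be fragile under dependent observations (Fan and Glynn, 2021), and hidden states can rule out logarithmic regret for rarely switching learners (Hira et al., 2026). We know of no earlier result that attains the Burnetas–Katehakis constant in multi-state non-Markov environments.

**Outline and contribution.** Section 2 defines the constant $C(\mathbf E)$ and gives the lower bound. Section 3 introduces `IMED-Tour`, which has no skeleton and no tuning parameter. Section 4 contains the main result, a matching upper bound under Assumptions 1–3. Its proof replaces policy iteration by a maximum principle. Section 5 shows that `IMED-RL` needs ergodicity, and that Assumption 3 cannot be weakened to the existence of an optimal stationary policy. Full proofs are in the appendices.

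## 2. Regret lower bound

**Definition 2 (Sub-optimality cost).** *For a law $P$ on $\mathcal Y_x$ and an integrable function $f$ bounded above, let*
$$K_x(P,f)=\sup\{P\log(1-\lambda f)\ :\ \lambda\ge0,\ \lambda f\le1\text{ on }\mathcal Y_x\}.$$
*With the convention $1/\infty=0$, put*
$$C_x=\sup_{P\in\mathcal U_x}\frac{\Delta_x(P)}{K_x(P,Z_x)},\qquad C(\mathbf E)=\sum_{x\notin\mathcal O}C_x .$$

The quantity $K_x$ is the dual form, due to Honda and Takemura, of the smallest Kullback–Leibler divergence needed to make the mean of $f$ positive. For an MDP, $C$ is the Burnetas–Katehakis constant of the model that allows every law on $\mathcal Y_x$.

Pesquerel and Maillard compute their index by a formula of this type, but state their lower bound for a model in which the reward is known to be independent of the next state. That model can have a smaller constant, which we do not claim to attain. Such independence is lost when one averages over a hidden variable. The two constants agree when rewards are known and deterministic.

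A learner is *consistent* if $\mathcal R(T)=o(T^a)$ for all $a>0$ on every ergodic MDP with outcomes in $(\mathcal Y_x)$ that satisfies Assumption 1.

**Theorem 3 (Regret lower bound).**

*(a) On each such MDP $\mathbf M$, every consistent learner has $\liminf_T\mathcal R(T)/\log T\ge C(\mathbf M)$.*

*(b) If $\mathbf E$ satisfies Assumptions 1–3 with $\varepsilon=0$, then $C(\mathbf E)$ is the supremum of $C(\mathbf M)$ over the ergodic MDPs $\mathbf M$ whose laws lie in the envelopes of $\mathbf E$.*

Part (a) is the bound of Burnetas and Katehakis, written for joint outcomes. Appendix C proves both parts.

## 3. The IMED-Tour algorithm

**Tours.** A *tour* starts in $s_1$. It ends at the first return to $s_1$ after an action has been played in every state. The algorithm follows one deterministic stationary policy during each tour, so every pair selected by that policy is played at least once.

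**Empirical quantities.** At the start of a tour, let $N_x$ be the number of plays of $x$ and $\hat P_x$ the empirical law of its outcomes. Once every pair has been played, these laws define an MDP. It is communicating, because a tour is a closed walk through all states. Hence (Puterman, 1994, Chapters 8–9) there is a solution $(\hat g,\hat b)$ of
$$\max_{a\in\mathcal A_s}\hat P_{s,a}\hat Z_{s,a}=0\quad\text{for all }s,\qquad\text{where }\ \hat Z_{s,a}(r,s')=r+\hat b(s')-\hat b(s)-\hat g. \tag{1}$$
Any measurable choice of solution may be used. A pair that attains the maximum in (1) is called *greedy*.

**Definition 4 (Index).** $\ H_x=N_x\,K_x(\hat P_x,\hat Z_x)+\log N_x$.

> **Algorithm 1: `IMED-Tour`**
>
> For $k=1,\dots,\max_s|\mathcal A_s|$, make a tour that uses the $k$-th action of each state, or any action if there are fewer than $k$.
>
> Then repeat:
> 1. Solve (1) and compute the indexes.
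> 2. Choose $\pi(s)\in\arg\min_aH_{s,a}$ for each state $s$.
> 3. Follow $\pi$ for one tour.

Each tour requires one planning call and $X$ one-dimensional concave maximizations. With a single state, the algorithm is `IMED`.

## 4. Regret of IMED-Tour

**Theorem 5 (Regret upper bound).** *Let $\mathbf E$ satisfy Assumptions 1–3 and let $\alpha>0$. There are $\varepsilon_0>0$ and $c_0<\infty$, depending only on $\alpha$ and the parameters, such that if $\varepsilon\le\varepsilon_0$, then `IMED-Tour` satisfies*
$$\mathcal R(T)\le\big(C(\mathbf E)+\alpha\big)\log T+c_0\qquad\text{for all }T\ge1 .$$

The bound involves no count of hidden states and no measure of how much the laws $P_t$ vary over time.

**Corollary 6.**

*(i) On every ergodic MDP $\mathbf M$ satisfying Assumption 1, `IMED-Tour` has $\mathcal R(T)/\log T\to C(\mathbf M)$.*

*(ii) Let $\mathbf E$ satisfy Assumptions 1–3 with $\varepsilon=0$. On every ergodic environment whose laws lie in the envelopes of $\mathbf E$, `IMED-Tour` has $\limsup_T\mathcal R(T)/\log T\le C(\mathbf E)$. No consistent learner has this property with a smaller constant.*

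*(iii) Let $\mathcal Y_x\subseteq[0,1]\times\mathcal S$, let $\mathbf M$ be an ergodic MDP and let $\alpha>0$. There is $\rho>0$ such that $\mathcal R(T)\le(C(\mathbf M)+\alpha)\log T+O(1)$ in every environment whose laws stay within total variation $\rho$ of those of $\mathbf M$. Here $\mathcal R$ is defined with the $g,b,\mathcal O$ of $\mathbf M$.*

By (ii), the worst history-dependent use of a given set of laws costs no more, at first order, than the worst Markov use of them.

In Theorem 5, our bounds on $c_0$ and $1/\varepsilon_0$ grow at least exponentially with $S$. They become polynomial under a one-step form of ergodicity. Say that $\mathbf E$ has *drift constant* $D\ge1$ if for each state $z$ there is $h_z:\mathcal S\to[0,D]$ such that
$$Ph_z\le h_z(s)-1\qquad\text{for all }s\ne z,\ a\in\mathcal A_s,\ P\in\mathcal U_{s,a}. \tag{2}$$
An ergodic MDP satisfies (2), with $h_z(s)$ the largest expected time to hit $z$ from $s$. So do its perturbations of size $1/(2D)$ in total variation, with $D$ doubled. So does any environment in which every next state has conditional probability at least $1/D$.

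**Theorem 7 (Polynomial additive term).** *In Theorem 5, suppose that $\mathcal Y_x=[0,1]\times\mathcal S$, that $0\le g<1$, and that (2) holds. Then $c_0$ and $1/\varepsilon_0$ can be bounded by a fixed polynomial in $X$, $D$, $\mathrm{sp}(b)$, $1/\Delta$, $1/(1-g)$ and $1/\alpha$.*

For comparison, the additive term proved for `IMED-RL` grows with the number of deterministic policies.

**Sketch of proof.** Call a tour *$\xi$-accurate* if it is not an initial tour and $|\hat g-g|+\mathrm{sp}(\hat b-b)\le\xi$ at its start. In such a tour each state faces a bandit problem with payoff close to $Z_x$, and a martingale argument gives the logarithmic term. The main work is the following statement.

**Proposition 8.** *Under Assumptions 1–3, for each $\xi>0$ there is $\eta>0$ such that, if $\varepsilon\le\eta$, the expected number of tours that are not $\xi$-accurate is finite. Both $\eta$ and the bound depend only on $\xi$ and the parameters.*

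The proof has three steps. First, at a state where $\hat b-b$ is smallest, the error in the bias raises the residual of every outcome. It can therefore only lower the index of an optimal action there. This controls $\hat g$, however wrong $\hat b$ is. Second, a tour that plays a sub-optimal action must use a little-sampled pair or an empirically rare transition, so such tours are a small fraction of all tours. Third, an energy inequality along the trajectory turns this small fraction into a bound on $\mathrm{sp}(\hat b-b)$. No step requires the empirical transitions to converge.

## 5. The remaining assumptions

**Ergodicity.** We now consider `IMED-RL` itself, on MDPs. It recomputes its indexes at every step. Its bias is that of a smoothed, ergodic empirical MDP restricted to the skeleton $\{(s,a):N_{s,a}\ge\log^2\max_{a'}N_{s,a'}\}$. We run it with the model of all reward laws bounded above by $1$, and fix the initial conventions as follows. An unplayed pair has index $-\infty$ and empirical mean $1/2$, and an unvisited state keeps all its actions in the skeleton. Another default mean below $1$ would only rescale the rewards in our construction.

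Let $p$ be a communicating kernel, and let $\pi$ be a deterministic policy with a single recurrent class $R$. Let $d_\pi(s)$ be the least number of actions that differ from $\pi$ on a possible path from $R$ to $s$. The *depth* of $p$ is $d=\max_{\pi,s}d_\pi(s)$. Any recurrent class can be made the only one by changing the policy outside it. Hence $d\ge1$ exactly when $p$ is not ergodic.

**Theorem 9.** *Let $p$ be a communicating, non-ergodic kernel of depth $d$, with at least two actions in each state, and let $\omega>0$. There are rewards in $[0,1]$ and $c>0$ such that, for all large $T$, `IMED-RL` has*
$$\mathcal R(T)\ge\frac{c\,T}{(\log^{(d)}T)^{1+\omega}},$$
*where $\log^{(d)}$ is the $d$-fold iterated logarithm.*

The $n$-state RiverSwim kernel, used as a benchmark for `IMED-RL`, has depth $n-1$. By contrast, `UCRL2` has logarithmic regret on these MDPs (Jaksch et al., 2010). The mechanism, one more logarithm for each deviation, is the one that Coquelin and Munos (2007) identified in tree search.

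**The bias.** It is not enough that the optimal *actions* depend only on the state. The next result uses a combination lock, as in Krishnamurthy et al. (2016).

**Proposition 10.** *For each $S\ge2$, with $\mathcal Y_x=[0,1]\times\mathcal S$, there is an ergodic MDP $\mathbf M$ with $C(\mathbf M)\le S$ and the following property. Suppose a learner has regret $T^{o(1)}$ in every ergodic environment in which some stationary policy is optimal among all strategies, up to a bounded term. Then on $\mathbf M$ it has $\liminf_T\mathcal R(T)/\log T\ge2^S/10$.*

## 6. Conclusion

In an ergodic environment whose optimal bias and actions depend only on the state, and whose other actions have a gap, one index policy attains the Burnetas–Katehakis constant of the hardest MDP in the envelope. It does so without estimating the dynamics consistently. Without ergodicity, `IMED-RL` can have nearly linear regret even on an MDP.

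Two questions remain open. The first is whether the additive term can be made polynomial without condition (2). The second concerns individual non-Markov environments, where a learner that predicts $P_t$ from the history might do better than $C(\mathbf E)$.

## Appendix A. Notations and technical results

Fix $B\ge1$, depending only on the parameters, such that $Z_x\le B$ on $\mathcal Y_x$ and $PZ_x^2\le B^2$ for all $P\in\mathcal U_x$. In particular $\Delta_x(P)\le B$. By Assumption 1, every moment of $Z_x$ is bounded uniformly on $\mathcal U_x$.

Let $y_{x,i}$ be the outcome of the $i$-th play of $x$, and let $P_{x,i}\in\mathcal U_x$ be its conditional law given the past at that play. If $x$ is played finitely often, extend the sequence by independent draws from a fixed law in $\mathcal U_x$. Let $\hat P_{x,n}$ be the empirical law of the first $n$ outcomes, and put $\bar P_{x,n}=\frac1n\sum_{i\le n}P_{x,i}\in\mathcal U_x$. For a fixed function $f$, the sequence $n(\hat P_{x,n}f-\bar P_{x,n}f)$ is a martingale.

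Let $\ell_k$ be the length of tour $k$. By Assumption 2, a tour in progress ends within $2L$ further steps with probability at least $9/16$. So, given the past, $\ell_k$ is stochastically dominated by $2L$ times a geometric variable of parameter $1/2$. In particular,
$$\mathbb E[\ell_k\mid\text{past}]\le4L,\qquad\mathbb E[\ell_k^2\mid\text{past}]\le24L^2. \tag{3}$$

**Lemma 11 (Properties of $K_x$).**

1. *If $f\ge f'$ on $\mathcal Y_x$, then $0\le K_x(P,f)\le K_x(P,f')$.*
2. *If $Pf\ge0$, then $K_x(P,f)=0$.*
3. *If $f\le M$, $Pf^2\le M^2$ and $Pf\le-\eta$, with $M,\eta>0$, then $K_x(P,f)\ge\eta^2/(4M^2)$.*
4. *If $\lambda,\xi\ge0$ and $\lambda f\le1$, then $K_x(P,f+\xi)\ge P\log(1-\lambda f)-\lambda\xi$.*

*Proof.* For 1, any $\lambda$ allowed for $f$ is allowed for $f'$, and $\lambda=0$ is always allowed. Item 2 is Jensen's inequality. For 3, note that $\eta\le M$, take $\lambda=\eta/(2M^2)$, and use $\log(1-z)\ge-z-z^2$ for $z\le1/2$. For 4, take $\lambda'=\lambda/(1+\lambda\xi)$, so that $1-\lambda'(f+\xi)=(1-\lambda f)/(1+\lambda\xi)$. ∎

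Item 3 gives $C_x\le\bar C:=4B^2/\Delta$.

**Lemma 12 (Last deviation).** *Let $(W_i)$ be martingale differences with $\mathbb EW_i^6\le M^6$. Let $\nu$ be the last $n$ such that $|\sum_{i\le n}W_i|>\eta n$, or $0$ if there is none. Then $\mathbb E\nu\le c\,(M/\eta)^6$ for an absolute constant $c$.*

*Proof.* Burkholder's inequality gives $\mathbb E(\sum_{i\le n}W_i)^6\le c'M^6n^3$. By Markov's inequality, $\mathbb E\nu\le\sum_nn\cdot c'(M/\eta)^6n^{-3}$. ∎

The next lemma is a martingale counterpart of Lemma 14 of Honda and Takemura (2015). It compares a maximum with a mixture, as in Cover (1991) and Agrawal et al. (2021).

**Lemma 13 (Underestimation).** *Let $x\in\mathcal O$, let $\eta\in(0,1]$ satisfy $\eta\ge\varepsilon$, and put $f=Z_x+2\eta$. With $\sup\emptyset=0$, let*
$$\zeta_x=\sup\big\{n\,e^{nK_x(\hat P_{x,n},f)}\ :\ n\ge1,\ \hat P_{x,n}f\le0\big\}.$$
*Then $\mathbb E\zeta_x\le\sum_nn(n+1)e^{-n\lambda_1\eta/2}$, where $\lambda_1>0$ depends only on $\eta$ and the parameters. If $Z_x$ takes values in an interval of length $M$, one may take $\lambda_1=4\eta/M^2$.*

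*Proof.* We have $Pf\ge\eta$ on $\mathcal U_x$. By Assumption 1 and a second-order expansion, there is $\lambda_1>0$ with $Pe^{-\lambda_1f}\le e^{-\lambda_1\eta/2}$ on $\mathcal U_x$. In the bounded case this is Hoeffding's lemma.

Let $m=\sup_{\mathcal Y_x}f>0$, and let $F_n(\lambda)=\prod_{i\le n}(1-\lambda f(y_{x,i}))$ for $\lambda\in[0,1/m]$. The function $F_n^{1/n}$ is concave and nonnegative, so it lies above the tent function with the same peak. Integrating gives
$$e^{nK_x(\hat P_{x,n},f)}=\max F_n\le(n+1)\,m\int_0^{1/m}F_n(\lambda)\,d\lambda .$$
For $\lambda\ge\lambda_1$, successive conditioning gives $\mathbb EF_n(\lambda)\le(1-\lambda\eta)^n\le e^{-n\lambda_1\eta}$. For $\lambda<\lambda_1$, on the event $\hat P_{x,n}f\le0$,
$$F_n(\lambda)\le e^{-\lambda n\hat P_{x,n}f}\le e^{-\lambda_1n\hat P_{x,n}f},$$
and the right side has mean at most $e^{-n\lambda_1\eta/2}$. Now bound the supremum over $n$ by the sum. ∎

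**Lemma 14 (One $\lambda$ for the whole envelope).** *Let $x\notin\mathcal O$, $a\in(0,1]$ and $\beta=\bar C/(\bar C+a)$. There is $\lambda_x\ge0$ such that $\lambda_xZ_x\le\beta$ on $\mathcal Y_x$ and*
$$P\log(1-\lambda_xZ_x)\ge\frac{\Delta_x(P)}{C_x+a}\qquad\text{for all }P\in\mathcal U_x .$$
*It is bounded in terms of $a$ and the parameters. If $m=\sup_{\mathcal Y_x}Z_x>0$, then $\lambda_x\le1/m$.*

*Proof.* Suppose $m>0$. By concavity, $\log(1-\beta\lambda Z_x)\ge\beta\log(1-\lambda Z_x)$. Since $\beta\ge C_x/(C_x+a)$, each $P\in\mathcal U_x$ satisfies
$$\max_{0\le\lambda\le\beta/m}P\log(1-\lambda Z_x)\ge\beta K_x(P,Z_x)\ge\frac{\Delta_x(P)}{C_x+a}.$$
The function $P\log(1-\lambda Z_x)-\Delta_x(P)/(C_x+a)$ is concave and continuous in $\lambda$ on a compact interval, and affine in $P$ on a convex set. By the minimax theorem (Fan, 1953), the maximum over $\lambda$ and the infimum over $P$ can be exchanged.

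Suppose $m\le0$. The Paley–Zygmund inequality gives $P(-Z_x\ge\Delta/2)\ge\Delta^2/(4B^2)$. It suffices to take $\lambda_x$ with $\frac{\Delta^2}{4B^2}\log(1+\lambda_x\Delta/2)=B/a$. ∎

## Appendix B. Proof of the regret upper bound

Fix $\eta\in(0,1]$ with $\eta\ge\varepsilon$. Let $\tau$ be the smallest positive integer such that $\tau\ge\zeta_x$ for all $x\in\mathcal O$ and
$$|\hat P_{x,n}Z_x-\bar P_{x,n}Z_x|\le\eta,\qquad\hat P_{x,n}Z_x^2\le4B^2\qquad\text{for all }x\text{ and all }n\ge\tau. \tag{4}$$
By Lemmas 12 and 13, $\mathbb E\tau$ is bounded in terms of $\eta$ and the parameters.

At the start of a tour, write $\delta=\hat g-g$, $u=\hat b-b$, $w=\max u-u$ and $m_x=\hat P_xZ_x$. For $x=(s,a)$,
$$\hat Z_x(r,s')=Z_x(r,s')+w(s)-w(s')-\delta. \tag{5}$$
Let $s_+$ maximize $u$ and let $s_-$ minimize it, so that $w(s_+)=0$ and $w(s_-)=\mathrm{sp}(u)$. If $N_x\ge\tau$, then (4) gives
$$|m_x|\le2\eta\quad\text{for }x\in\mathcal O,\qquad\qquad m_x\le\eta-\Delta\quad\text{for }x\notin\mathcal O. \tag{6}$$

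By Lemma 11.2, a greedy pair has index $\log N_x$. Every state has a greedy pair. So, after $t$ steps,
$$H_x\le\log t\qquad\text{for every selected pair }x. \tag{7}$$

Call a tour *settled* if every selected pair has $N_x>\tau$ at its start. Any other tour increases a count that is at most $\tau$. Hence at most $2X\tau$ tours are unsettled, and these include the initial tours.

### B.1 The gain

**Lemma 15 (Maximum principle).** *In a settled tour, every greedy pair has $N_x>\tau$, and $|\delta|\le2\eta$.*

*Proof.* Each selected pair has an index above $\log\tau$ and minimizes the index in its state. So all indexes exceed $\log\tau$, which gives the first claim.

Let $x$ be greedy at $s_+$. By (1), (5) and (6),
$$0=\hat P_x\hat Z_x\le m_x-\delta\le2\eta-\delta .$$

Now suppose $\delta<-2\eta$, and let $x\in\mathcal O$ be a pair at $s_-$. By (5), $\hat Z_x\ge f:=Z_x+2\eta$ at every outcome. Thus $\hat P_xf\le\hat P_x\hat Z_x\le0$. By Lemma 11.1,
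$$H_x\le N_xK_x(\hat P_x,f)+\log N_x\le\log\zeta_x\le\log\tau ,$$
a contradiction. ∎

### B.2 Few tours play a sub-optimal pair

Let $t_k=\ell_1+\dots+\ell_k$. Let $J_k$ be the number of tours among the first $k$ that select a pair outside $\mathcal O$.

**Lemma 16.** *Let $\theta\in(0,1/2]$ and suppose $\eta\le\theta^S\Delta/10$. Then*
$$J_k\le S\theta t_k+X\big(\tau+100B^2\eta^{-2}\log t_k+S+1\big).$$

*Proof.* Put $n_1=\tau+100B^2\eta^{-2}\log t_k$. At most $X(n_1+1)$ tours select a pair with $N_x\le n_1$. We set them aside.

Call a transition $(x,s')$ *rare* in a tour if $\hat P_x(s')<\theta$ at the start of that tour. Suppose it is rare and occurs in $j$ of the first $k$ tours. At the start of the last of these it has occurred at least $j-1$ times, so $j-1<\theta N_x$. Summing over $(x,s')$, at most $S\theta t_k+SX$ tours contain a rare transition. We set them aside too.

Consider any remaining tour. It is settled, and we show that it selects only pairs of $\mathcal O$. Let $v=\min(w,1)$, and let $x$ be selected at a state $s$ with $w(s)\le1$. By (5) and Lemma 15,
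$$\hat Z_x\le f:=Z_x+v(s)-v(s')+2\eta .$$
Here $f\le5B$, and $\hat P_xf^2\le25B^2$ by (4). If $\hat P_xf\le-\eta$, Lemma 11 would give $H_x\ge N_x\eta^2/(100B^2)>\log t_k$, contrary to (7). Therefore
$$\hat P_xv\le v(s)+m_x+3\eta. \tag{8}$$
By (6), $\hat P_xv\le v(s)+5\eta$. This last inequality also holds when $w(s)>1$, since then $v(s)=1$.

No transition of the tour is rare, and $v\ge0$. So each transition $s\to s'$ of the tour satisfies $v(s')\le(v(s)+5\eta)/\theta$. The tour is a closed walk through all states, so every state is reached from $s_+$ by at most $S-1$ of these transitions. As $v(s_+)=0$,
$$\max v\le5\eta\sum_{j=1}^{S-1}\theta^{-j}\le5\eta\theta^{-S}\le\Delta/2 .$$
Hence $w=v$, and (8) holds for every selected pair. For a selected $x\notin\mathcal O$ it would give $0\le\Delta/2-\Delta+4\eta$. This is impossible, because $\eta\le\Delta/20$. ∎

### B.3 The bias

**Lemma 17 (Energy inequality).** *After $k$ tours, every solution of (1) satisfies*
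$$\mathrm{sp}(u)\le\frac Sk\sum_xN_x\,(\delta-m_x)_+ .$$

*Proof.* By (1) and (5), $w(s)-\hat P_xw\le\delta-m_x$ for every $x=(s,a)$. The trajectory so far is a closed walk, and $0\le w\le\mathrm{sp}(u)$. Hence
$$\begin{aligned}\tfrac12\sum_{t\le t_k}\big(w(s_t)-w(s_{t+1})\big)^2&=\sum_{t\le t_k}w(s_t)\big(w(s_t)-w(s_{t+1})\big)\\&=\sum_{x=(s,a)}N_x\,w(s)\big(w(s)-\hat P_xw\big)\le\mathrm{sp}(u)\sum_xN_x(\delta-m_x)_+ .\end{aligned}$$
Assume $\mathrm{sp}(u)>0$. Read cyclically, each tour splits into a walk from $s_+$ to $s_-$ and a walk back. After erasing loops, each walk has fewer than $S$ steps. By Cauchy–Schwarz, each contributes at least $\mathrm{sp}(u)^2/S$ to the sum of squares. The left side is therefore at least $k\,\mathrm{sp}(u)^2/S$. ∎

*Proof of Proposition 8.* Choose $\theta\in(0,1/2]$ with $20SBL\sqrt{6SL\theta}\le\xi/3$. Then choose $\eta\le\theta^S\Delta/10$ with $(20SL+2)\eta\le\xi/3$.

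Let $\kappa$ be the smallest positive integer such that $\sum_{j\le k}\ell_j^2\le25L^2k$ for all $k\ge\kappa$. By (3), the geometric tails of $\ell_j$ and Lemma 12, $\mathbb E\kappa$ is bounded. For $k\ge\kappa$, any $J$ of the first $k$ tours have total length at most $5L\sqrt{Jk}$. In particular $t_k\le5Lk$.

By Lemma 16, there is a deterministic $c\ge12SBX/\xi$ such that $J_k\le6SL\theta k$ whenever $k\ge\max(\kappa,c\tau)$. For such $k$, the pairs outside $\mathcal O$ have been played at most $5Lk\sqrt{6SL\theta}$ times in total.

Suppose also that tour $k+1$ is settled, so that $|\delta|\le2\eta$. The term $N_x(\delta-m_x)_+$ is then at most

* $4\eta N_x$ if $x\in\mathcal O$ and $N_x\ge\tau$, by (6);
* $4BN_x$ if $x\notin\mathcal O$ and $N_x\ge\tau$, since $|m_x|\le2B$ by (4);
* $4B\tau$ if $N_x<\tau$, since $\sum_{i\le\tau}|Z_x(y_{x,i})|\le2B\tau$ by (4).

Lemma 17 now gives
$$|\delta|+\mathrm{sp}(u)\le(20SL+2)\eta+20SBL\sqrt{6SL\theta}+4SBX\tau/k\le\xi .$$
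So at most $2X\tau+\kappa+c\tau+1$ tours are not $\xi$-accurate. ∎

### B.4 The bandit term

*Proof of Theorem 5.* Let $a=\min\{1/2,\ \alpha/(X(4\bar C+3))\}$ and $\gamma=a\Delta/(2\bar C+2)$. Take the $\lambda_x$ of Lemma 14. Let $\bar\lambda\ge1$ bound them in terms of $a$ and the parameters, and put $\xi=\gamma/\bar\lambda$. Let $\varepsilon_0$ be the $\eta$ of Proposition 8, and let $I$ be the expected number of tours that are not $\xi$-accurate. Accuracy is determined at the start of a tour. By (3), these tours have expected total length at most $4LI$.

Fix $x\notin\mathcal O$ and put $G_n=\sum_{i\le n}\Delta_x(P_{x,i})$, so that $n\Delta\le G_n\le nB$. Let $\psi=\log(1-\lambda_xZ_x)$. Let $\nu$ be the last $n$ with $|\hat P_{x,n}\psi-\bar P_{x,n}\psi|>\gamma$, or $0$ if there is none. Since $|\psi|\le\lambda_x|Z_x|/(1-\beta)$, Lemma 12 bounds $\mathbb E\nu$.

Let $\mathcal J$ be the set of accurate tours that start by time $T$ and select $x$. In such a tour $\hat Z_x\le Z_x+\xi$. If the tour starts with $N_x=n>\nu$, then (7) and Lemmas 11 and 14 give
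$$\log T\ge nK_x(\hat P_{x,n},Z_x+\xi)\ge n\bar P_{x,n}\psi-2n\gamma\ge\frac{G_n-an\Delta}{C_x+a}\ge\frac{(1-a)\,G_n}{C_x+a}.$$
So every tour of $\mathcal J$ starts with
$$G_{N_x}\le\Gamma:=\frac{C_x+a}{1-a}\log T+B\nu .$$
These tours start with distinct positive values of $N_x$, hence $|\mathcal J|\le\Gamma/\Delta$.

The cost of $x$ before the last tour of $\mathcal J$ is at most $\Gamma$. Its cost during that tour is at most $B\max_{j\in\mathcal J}\ell_j$. All its other plays up to time $T$ occur in tours that are not accurate. For any $M>0$ we have $\max_{j\in\mathcal J}\ell_j\le M+\sum_{j\in\mathcal J}\ell_j^2/M$. Membership of $\mathcal J$ is determined at the start of a tour, so (3) with $M=24L^2B/(a\Delta)$ gives
$$B\,\mathbb E\max_{j\in\mathcal J}\ell_j\le BM+a\,\mathbb E\Gamma .$$
The contribution of $x$ to $\mathcal R(T)$ is therefore at most
$$\frac{1+a}{1-a}(C_x+a)\log T+2B\,\mathbb E\nu+BM+4BLI. \tag{9}$$
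Finally, $\frac{1+a}{1-a}(C_x+a)\le C_x+a(4\bar C+3)\le C_x+\alpha/X$. Sum over $x\notin\mathcal O$. ∎

*Proof of Corollary 6.* Theorem 5 with $\varepsilon=0$ shows that `IMED-Tour` is consistent and gives the upper bounds in (i) and (ii). Theorem 3 gives the lower bounds.

For (iii), choose $L$ so that Assumption 2 holds in $\mathbf M$ with probability $7/8$. For small $\rho$, each perturbed environment $\mathbf E$ satisfies Assumptions 1–3 with this $L$, half the gap of $\mathbf M$, and $\varepsilon=O(\rho)$. Take the $\lambda_x$ of Lemma 14 for $\mathbf M$. The functions $Z_x$ and $\log(1-\lambda_xZ_x)$ are bounded, so $C(\mathbf E)\le C(\mathbf M)+Xa+O(\rho)$ for fixed $a$. Take $a$ small, then $\rho$ small, and apply Theorem 5 with $\alpha/2$. ∎

### B.5 The polynomial bound

*Proof of Theorem 7.* By (2), the expected time until a given state next appears is at most $D+1$. Markov's inequality and a union bound give Assumption 2 with $L=4S\lceil D+1\rceil$. We may take $B=2+\mathrm{sp}(b)$. Since $\sup Z_x\ge1-g$, we may also take $\bar\lambda=1/(1-g)$. Thus $1/\xi$, $M$ and the bound on $\mathbb E\nu$ in (9) are polynomial. It remains to bound $I$.

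Put $\varepsilon_0=\eta=\xi/(10D+2)$. Add to the definition of $\tau$ the requirement that $|\hat P_{x,n}h_z-\bar P_{x,n}h_z|\le1/2$ for all $x$, $z$ and $n\ge\tau$. By Lemmas 12 and 13, $\mathbb E\tau$ is polynomially bounded. Lemma 15 still holds.

In a settled tour, let $z=s_-$ and let $x$ be greedy at a state $s\ne z$. By Lemma 15, (5), (6) and (2),
$$\hat P_xu-u(s)=\delta-m_x\ge-4\eta,\qquad\hat P_xh_z-h_z(s)\le-1/2 .$$
So $\phi=u-10\eta h_z$ satisfies $\hat P_x\phi>\phi(s)$, and $\phi$ can attain its maximum only at $z$. It follows that $\max u-10\eta D\le\phi(z)\le\min u$. Every settled tour is thus $\xi$-accurate, and $I\le2X\,\mathbb E\tau$. ∎

## Appendix C. Proof of the lower bound

We use the following inequality (Garivier et al., 2019). If $W$ takes values in $[0,1]$, then for any two probability measures,
$$\mathrm{KL}(\mathbb P,\mathbb P')\ge(1-\mathbb EW)\log\frac1{1-\mathbb E'W}-\log2. \tag{10}$$

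*Proof of Theorem 3(a).* Fix $x=(s,a)\notin\mathcal O$, with law $P$ and residual $Z$, and let $m=\sup_{\mathcal Y_x}Z$. If $m\le0$, then $K_x(P,Z)=\infty$ and there is nothing to prove.

Otherwise let $\lambda$ maximize $P\log(1-\lambda Z)$ on $[0,1/m]$. Since $PZ<0$, we have $\lambda>0$. The left derivative at $\lambda$ is nonnegative, and it vanishes if $\lambda<1/m$. So the measure $dQ_0=dP/(1-\lambda Z)$ has mass $q\le1$, with $q=1$ if $\lambda<1/m$. In both cases $Q_0Z=(q-1)/\lambda=-(1-q)m$.

For $\rho\in(0,1)$, let $Q$ be $(1-\rho)Q_0$ plus the missing mass, placed at a point of $\mathcal Y_x$ where $Z$ is close enough to $m$. Then $QZ>0$ and
$$\mathrm{KL}(P,Q)\le K_x(P,Z)-\log(1-\rho).$$
Let $\mathbf M'$ be $\mathbf M$ with $P$ replaced by $Q$. It is ergodic because $P\ll Q$, and light-tailed because $Q\le P$ on $\{Z<0\}$.

In $\mathbf M'$, playing $x$ at $s$ and pairs of $\mathcal O$ elsewhere has gain above $g$. Policies that avoid $x$ have gain at most $g$. So every other action at $s$ has a positive gap in $\mathbf M'$, and consistency gives $\mathbb E'[N_s-N_x]\le T^{o(1)}$, where $N_s$ and $N_x$ count visits up to time $T$.

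By Proposition 2 of Burnetas and Katehakis (1997), there is $c>0$ such that $\mathbb P'(N_s<cT)$ is exponentially small in $T$, for any learner. Let $W=\min(1,N_x/(cT))$. Then
$$1-W\le\mathbb 1\{N_s<cT\}+(N_s-N_x)/(cT),$$
so $1-\mathbb E'W\le T^{-1+o(1)}$. Consistency in $\mathbf M$ gives $\mathbb EW\to0$. The divergence between the two trajectory laws is $\mathbb E[N_x]\,\mathrm{KL}(P,Q)$, and by (10) it is at least $(1-o(1))\log T$. Let $\rho\to0$, multiply by the gap, and sum over $x$. ∎

*Proof of Theorem 3(b).* An MDP with laws in the envelopes has the same $g,b,\mathcal O$, so $C(\mathbf M)\le C(\mathbf E)$.

Conversely, by convexity each $\mathcal U_x$ contains a law $P_x^\circ$ whose next-state support contains that of every law in $\mathcal U_x$. An MDP with these supports is ergodic, since a proper set closed under some policy would contradict Assumption 2. For $x\notin\mathcal O$, let $P_x\in\mathcal U_x$ nearly attain $C_x$. For $x\in\mathcal O$, let $P_x\in\mathcal U_x$ be arbitrary. Consider the ergodic MDP with laws $(1-\rho)P_x+\rho P_x^\circ$.

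If $C_x>0$, then $\sup Z_x>0$, so $K_x(\cdot,Z_x)$ is finite and convex on $\mathcal U_x$. The gap $\Delta_x$ is affine. As $\rho\to0$, the lower limit of the ratio $\Delta_x/K_x$ at the mixture is therefore at least its value at $P_x$. ∎

## Appendix D. Proofs for Section 5

*Proof of Theorem 9.* Choose $\pi$, its recurrent class $R$, and a state $s^\dagger$ with $d_\pi(s^\dagger)=d$. Let $x^\dagger$ be a pair at $s^\dagger$ that $\pi$ does not use. Let $\mu>0$ be its stationary frequency under the uniformly random policy. Define $q>1/2$ by $1-q=2^{-(1+\omega)}$, and put $\rho=\mu(q-1/2)/2$.

Give the pairs of $\pi$ the constant reward $1/2$. Give $x^\dagger$ a Bernoulli reward of mean $q$, and all other pairs the constant reward $1/2-\rho$. The uniformly random policy shows that the optimal gain satisfies $g\ge1/2+\rho$. Let $\mathbf M_0$ be the same MDP with reward $0$ at $x^\dagger$, and write $\mathbb E_0$ for expectation in it.

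*The run in $\mathbf M_0$.* We claim that at all times, in each state $s$, either all counts are at most $1$ or $\pi(s)$ is a most played action. While this holds, $\pi$ lies in the skeleton. All empirical means are at most $1/2$, with equality on $\pi$. So the restricted empirical MDP, which is ergodic, has gain $1/2$ and constant bias.

With a constant bias, the transitions do not enter the index. A played pair with constant reward $r$ has divergence $k_x=\log(2(1-r))$. This equals $0$ on $\pi$, $\log2$ at $x^\dagger$, and $\log(1+2\rho)$ elsewhere. Unplayed actions are chosen first. After that, a pair $x$ outside $\pi$ is chosen at $s$ only if
$$N_xk_x+\log N_x\le\log N_{s,\pi(s)} .$$
This forces $N_x<N_{s,\pi(s)}$, which proves the claim by induction. It also shows that, at time $T$, every pair $x=(s,a)$ outside $\pi$ satisfies
$$N_x\le1+\log(1+N_s)/k_x. \tag{11}$$

*Visits to deep states.* Let $V_j$ count the times $t\le T$ with $d_\pi(s_t)\ge j$. An action of $\pi$ cannot increase $d_\pi$, and any other action increases it by at most $1$. Cut the trajectory after each play outside $\pi$, and let $j\ge1$. A piece that contributes to $V_j$ is either the first piece, or follows a play outside $\pi$ at a state with $d_\pi\ge j-1$.

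Given its start, a piece spends an expected time outside $R$ of at most the largest mean hitting time of $R$ under $\pi$. By (11) and Jensen's inequality, for some constant $c_1$,
$$\mathbb E_0V_j\le c_1\big(1+\log(1+\mathbb E_0V_{j-1})\big).$$
Since $V_0=T$, we get $\mathbb E_0V_d=O(\log^{(d)}T)$.

*Back to the true MDP.* Let $\mathcal E$ be the event that all rewards of $x^\dagger$ up to time $T$ are $0$. By (11) and Jensen's inequality,
$$\mathbb P(\mathcal E)=\mathbb E_0\big[(1-q)^{N_{x^\dagger}}\big]\ge\mathbb E_0\big[(2+2V_d)^{-(1+\omega)}\big]\ge(2+2\,\mathbb E_0V_d)^{-(1+\omega)} .$$
The sum of the gaps along the trajectory is nonnegative. It differs from $Tg-\sum_{t\le T}r_t$ by a bounded term and a martingale with bounded increments. On $\mathcal E$, every reward is at most $1/2$. Hence $\mathcal R(T)\ge\rho T\,\mathbb P(\mathcal E)-O(\sqrt T)$, which proves the theorem. ∎

*Proof of Proposition 10.* In $\mathbf M$, the state runs deterministically through the cycle $1,\dots,S$, starting at $1$. In states $1,\dots,S-1$, action $a\in\{0,1\}$ pays $1/2-a/(8S)$. State $S$ has one action, with a Bernoulli reward of mean $1/2$. The bias is constant. Each sub-optimal pair has gap $\Delta=1/(8S)$ and cost $\log(1+2\Delta)\ge\Delta$, so $C(\mathbf M)\le S$.

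For a nonzero word $\sigma\in\{0,1\}^{S-1}$, let $\mathbf E_\sigma$ be the same environment, except that the last reward of a lap has mean $3/4$ when the actions of that lap spell $\sigma$. The stationary policy $\sigma$ is optimal in $\mathbf E_\sigma$, and any other lap loses at least $1/8$.

Let $N_\sigma$ count the laps that spell $\sigma$ among the first $n=\lfloor T/S\rfloor$ laps. Apply (10) to $\mathbf M$ and $\mathbf E_\sigma$, with $W=N_\sigma/n$. This gives, in $\mathbf M$,
$$\tfrac12\log(4/3)\;\mathbb EN_\sigma\ge(1-o(1))\log T .$$
A lap that spells $\sigma$ costs $|\sigma|/(8S)$ in $\mathbf M$, where $|\sigma|$ is its number of ones. Since $\sum_\sigma|\sigma|=(S-1)2^{S-2}$, summing over $\sigma$ gives the constant
$$\frac{(S-1)\,2^{S-2}}{4S\log(4/3)}\ge\frac{2^S}{10}.\qquad∎$$
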